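# Average Complexity of a Combined Feasible–Infeasible Point Continuation Method for Strongly Monotone Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequality problems VIP$(X,F)$ in which $F$ is affine and strongly monotone and $X$ is given by $m$ affine inequalities. The data are arbitrary, and only the directions of the inequalities are chosen at random. We give a continuation method based on the perturbed problems PVIP$(X,F,\varepsilon,\mu)$ of Jian, and prove that the expected number of Newton systems it solves is $\widetilde O(\gamma^2m^{3/8}T^{5/4})$. Here $\gamma$ measures the asymmetry of $F$, with $\gamma=1$ for quadratic programs, and $T$ is the usual logarithm of the conditioning and the accuracy. If the number of constraints is averaged as well, the exponent $3/8$ becomes $1/4$. The classical bound is $O(\sqrt m\,T)$. The averages run over all sign patterns; when a pattern has an empty feasible set, the method approximates the solution of least constraint violation. The proof rests on an exact identity: the solutions of the $2^m$ perturbed problems determine an orthonormal basis of $\mathbb R^{2^m}$.

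**Key words:** Variational inequality problems, Strongly monotone function, Continuation method, Average complexity, Sign-invariant model

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ and $X=\{x\mid g_i(x)\ge0,\ i\in I\}$, $I=\{1,\dots,m\}$, the variational inequality problem asks for a point $x^*\in X$ with

$$\text{VIP}(X,F)\qquad F(x^*)^T(x-x^*)\ge0,\quad\forall x\in X.\tag{1}$$

Continuation methods replace (1) by smooth equations depending on parameters. Jian [1] joined the infeasible point method of Chen and Harker [2] and the feasible point method of Kanzow and Jiang [3] in the family

$$\text{PVIP}(X,F,\varepsilon,\mu)\qquad F(x)-\nabla g(x)y=0,\quad y_i>0,\quad(g_i(x)+\varepsilon y_i)y_i=\mu,\quad i\in I,\tag{2}$$

where $\varepsilon\ge0$ and $\mu>0$. He established convergence for strongly monotone $F$ under a constraint qualification, but did not bound the work. We take up this question for affine data,

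$$F(x)=Hx+c,\qquad g_i(x)=a_i^Tx+b_i.$$

For such problems, path following needs $O(\sqrt m)$ Newton steps to halve $\mu$ [4]; see [5, 6] for recent developments. Smaller bounds are known under structural assumptions, such as low rank [7] or a symmetric M-matrix [8]. In practice far fewer steps are observed, and an explanation by an average-case theorem has long been sought.

For the simplex method, such theorems were proved in the *sign-invariant model* [9–11]. One fixes arbitrary data, draws $\sigma$ uniformly from $\{-1,1\}^m$, and solves the problem on

$$X_\sigma=\{x\mid\sigma_ig_i(x)\ge0,\ i\in I\}.\tag{3}$$

Dedieu, Malajovich and Shub [12] bounded the average total curvature of the central path in this model, but obtained no iteration bound. The probabilistic analyses [13, 14] control condition numbers and do not reduce the factor $\sqrt m$. Mizuno, Todd and Ye [15] anticipated the factor $m^{1/4}$ for their predictor-corrector method, under a nonrigorous assumption that each iteration meets fresh randomness. The difficulty is that all iterates depend on the same random input.

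In this paper we prove that, in the sign-invariant model, a continuation method for (2) solves

$$\widetilde O\big(\gamma^2m^{3/8}(\ln\kappa)^{1/4}\,T\big)$$

Newton systems on average. If a random number of the constraints is retained, $m^{3/8}$ is replaced by $m^{1/4}$ (Theorem 6). Here $\gamma$ is the asymmetry of $F$, $\kappa$ is a condition number, and $T\ge\ln\kappa$ is the logarithmic range of the parameters. The first bound improves on $\sqrt m\,T$ when $\gamma^8\ln\kappa$ is small compared with $\sqrt m$, up to logarithms. To our knowledge, no exponent below $1/2$ was previously known for arbitrary data with random signs.

Two restrictions should be noted. Some dependence on $\gamma$ is necessary for our $m^{1/4}$ bound on the length of the path (Example 3). Also, as in [9–11], the average includes infeasible problems. We give no separate bound for the feasible ones when they are rare, as they are for $m\gg2n$.

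The parameter $\varepsilon$ is essential. For $\varepsilon>0$, problem (2) has a solution for every $\sigma$, whether or not $X_\sigma$ is empty. These $2^m$ solutions yield an orthonormal basis (Theorem 3), and the velocities of the paths are, up to a bounded term, diagonal entries of fixed sparse matrices in that basis. The average over $\sigma$ thus becomes a trace, and no independence between iterations is needed.

Theorem 3 is an analogue, with a nonsymmetric linear term, of Varchenko's orthogonality of Bethe vectors for hyperplane arrangements [16]. Sums over all solutions of related quadratic equations occur in [17]. We also use the averaging formula for weighted least squares [18], a matrix moment inequality [19], and ideas from correlation rounding [20] and Nyström sampling [21].

Products, inverses and logarithms of vectors are taken componentwise. We write $e$ for the vector of ones, $e_j$ for the unit vectors, $\mathrm{Id}$ for the identity matrix and $\|\cdot\|$ for the Euclidean norm. Arithmetic is exact, the constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides powers of $\ln(4m)$ and $\ln T$.

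## 2. The continuation method

Let $A=(a_1,\dots,a_m)$, and assume throughout that $x^THx\ge\alpha\|x\|^2$ with $\alpha>0$.

DEFINITION 1. A number $\gamma\ge1$ bounds the asymmetry of $F$ if

$$|u^THv|\le\gamma\,(u^THu)^{1/2}(v^THv)^{1/2},\quad\forall u,v\in\mathbb R^n.\tag{4}$$

One may take $\gamma=1$ if $H$ is symmetric, and $\gamma=\|H\|/\alpha$ in any case.

THEOREM 1 [1, Theorem 6]. *Let $F$ be continuously differentiable and strongly monotone, and let the $g_i$ be concave and twice continuously differentiable. If the active gradients are linearly independent at the solution of* (1), *then* (2) *has a unique solution for all $\varepsilon\ge0$, $\mu>0$.*

Put $z_i=\sigma_iy_i$, $M_\varepsilon=A^TH^{-1}A+\varepsilon\,\mathrm{Id}$ and $q=b-A^TH^{-1}c$. Then PVIP$(X_\sigma,F,\varepsilon,\mu)$ is equivalent to $x=H^{-1}(Az-c)$ together with

$$M_\varepsilon z+q=\mu z^{-1},\qquad\operatorname{sign}z=\sigma.\tag{5}$$

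The equation in (5) is the same for all $\sigma$.

We fix target values $\bar\varepsilon\ge0$, $\bar\mu>0$, and assume that numbers $\lambda>0$, $\kappa\ge3$ and $\mu_0$ are given with

$$v^TM_{\bar\varepsilon}v\ge\lambda\|v\|^2\ \ \forall v,\qquad\|M_{\bar\varepsilon}\|\le\kappa\lambda,\qquad\mu_0\ge\max\{\bar\mu,\|q\|^2/\lambda\}.\tag{6}$$

If $\bar\varepsilon>0$, we can take $\lambda=\bar\varepsilon$, with no condition on the constraints. The choice $\bar\varepsilon=0$ is possible when the $a_i$ are linearly independent.

The path first reduces $\varepsilon$ and then $\mu$. Let $T_1=\ln(10^4m\kappa)$ and $T=T_1+\ln(\mu_0/\bar\mu)$. For $0\le t\le T$ set

$$\nu(t)=\lambda e^{\max\{T_1-t,0\}},\qquad\varepsilon(t)=\bar\varepsilon+\nu(t)-\lambda,\qquad\mu(t)=\mu_0e^{-\max\{t-T_1,0\}}.$$

We usually omit $t$, and write $M=M_{\varepsilon(t)}$, $G=(M+M^T)/2$ and $\|v\|_G^2=v^TGv$.

LEMMA 1. *For all $u,v$,*

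$$\nu\|v\|^2\le\|v\|_G^2\le\kappa\nu\|v\|^2,\qquad|u^TMv|\le\gamma\|u\|_G\|v\|_G.\tag{7}$$

*System* (5) *has a unique solution $z_\sigma(t)$, which is continuous in $t$ and smooth for $t\ne T_1$. Its relative velocity $\rho_\sigma=\dot z_\sigma z_\sigma^{-1}$ satisfies $\|\rho_\sigma\|\le\sqrt m$.*

*Proof.* The first part of (7) follows from (6). For $u'=H^{-1}Au$ and $v'=H^{-1}Av$ we have $u^TM_0v=v'^THu'$. Hence (4) and the Cauchy–Schwarz inequality give the second part.

Existence and uniqueness follow from Theorem 1, applied with first parameter zero to the function $Mz+q$ and the constraints $\sigma_iz_i\ge0$. With $D=\operatorname{diag}(z)$, the implicit function theorem gives

$$(M+\mu D^{-2})\dot z=\begin{cases}\nu z,&t<T_1,\\-\mu z^{-1},&t>T_1.\end{cases}\tag{8}$$

Put $L=DMD/\mu$. For $t>T_1$ we have $(\mathrm{Id}+L)\rho=-e$, so $\|\rho\|\le\sqrt m$.

For $t<T_1$ we have $(\mathrm{Id}+L)\rho=Ee$, where $E=\nu D^2/\mu$. Since $\rho^TL\rho\ge\rho^TE\rho$, it follows that $\|\rho\|^2\le\operatorname{tr}E/4$. Finally, $\nu\|z\|^2\le z^TMz=m\mu-q^Tz$ implies $\operatorname{tr}E\le2m+\|q\|^2/(\nu\mu)\le2m+1$. □

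DEFINITION 2. The length of the path is $\ell(\sigma)=\int_0^T\|\rho_\sigma(t)\|_\infty\,dt$.

To take steps in the maximum norm, we use a simplified Newton iteration with a truncated second-order term. Let $\omega(u)_i=\hat u_i^2/(1+\hat u_i)$, where $\hat u_i$ is the point of $[-\frac16,\frac16]$ nearest to $u_i$. Let $K=\lceil\log_2\sqrt m\rceil+4$.

**Corrector at $(\bar z,t)$**, where $\operatorname{sign}\bar z=\sigma$. Put $\bar D=\operatorname{diag}(\bar z)$, $\bar L=\bar DM\bar D/\mu$ and $r=e-\bar D(M\bar z+q)/\mu$. Starting with $u^0=0$, solve

$$(\mathrm{Id}+\bar L)u^{k+1}=r+\omega(u^k),\qquad k=0,\dots,K-1.\tag{9}$$

The corrector *succeeds* if $\|u^K\|_\infty\le1/8$. It then returns $z^+=\bar D(e+u^K)$.

Up to scaling, the matrix in (9) is the Jacobian of (5) at $\bar z$. We count each equation (9) as one Newton system.

LEMMA 2. *The corrector succeeds if $\|\ln(z_\sigma(t)\bar z^{-1})\|_\infty\le0.1$. Whenever it succeeds,*

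$$\|\ln(z^+z_\sigma(t)^{-1})\|_\infty\le0.01,\qquad\|z^+-z_\sigma(t)\|_G^2\le\mu,\qquad\operatorname{sign}(Mz^++q)=\operatorname{sign}z^+=\sigma.$$

*Proof.* Each component of $\omega$ is $\frac12$-Lipschitz with values in $[0,\frac1{30}]$, and $\|(\mathrm{Id}+\bar L)^{-1}\|\le1$. So (9) is a contraction. Its fixed point $u^*$ satisfies $\|u^k-u^*\|\le2^{1-k}\sqrt m/30$ for $k\ge1$. In particular, $\|u^K-u^*\|\le1/240$.

For $\|u\|_\infty\le1/6$ we have $(e+u)^{-1}=e-u+\omega(u)$. Hence such a $u$ equals $u^*$ if and only if $\bar D(e+u)=z_\sigma(t)$. The first assertion follows, since $\exp(0.1)-1+1/240<1/8$.

In case of success, $\|u^*\|_\infty<1/6$, so $z_\sigma(t)=\bar D(e+u^*)$. This gives the first inequality. For $w=u^K-u^*$ we have $w^T\bar Lw\le w^T(\omega(u^{K-1})-\omega(u^*))\le1$, which gives the second. Finally, $\bar D(Mz^++q)/\mu=e-u^K+\omega(u^{K-1})>0$. □

We can now state the method.

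**Initiation Step.** Let $N=\lceil50\sqrt m\,T\rceil$ and $t_j=jT/N$. Call the corrector at $(\sqrt{\mu_0/\nu(0)}\,\sigma,\,0)$ and let $\bar z$ be its output. Put $j=0$.

**Main Step.**

(1) Call the corrector at $(\bar z,t_N)$. If it succeeds, return $x^+=H^{-1}(Az^+-c)$ and stop.

(2) Otherwise bisect the range $j+1,\dots,N$, keeping success at the lower end and failure at the upper end. This finds $k$ such that the corrector succeeds at $(\bar z,t_k)$ and fails at $(\bar z,t_{k+1})$. Replace $\bar z$ by the output at $t_k$, put $j=k$, and go to (1).

To describe the output, let $\tilde g_i=\sigma_ig_i$. Let $v^*$ be the vector of least norm for which $X_\sigma^*=\{x\mid\tilde g(x)+v^*\ge0\}$ is nonempty. Thus $X_\sigma^*=X_\sigma$ if $X_\sigma\ne\emptyset$. Let $x^*$ solve VIP$(X_\sigma^*,F)$, and let $y^*$ be any multiplier; one exists because the constraints are affine.

THEOREM 2. *For every $\sigma$, the method stops after at most $1+15\ell(\sigma)$ main steps and solves*

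$$O\big((1+\ell(\sigma))\ln(4m)\ln(mT)\big)$$

*Newton systems. Its output satisfies*

$$\alpha\|x^+-x^*\|^2\le2(m+1)\bar\mu+\tfrac12\bar\varepsilon\|y^*\|^2,\tag{10}$$

*and $x^+\in X_\sigma$ if $\bar\varepsilon=0$.*

*Proof.* In the Initiation Step,

$$\|r\|\le2\kappa\lambda\sqrt m/\nu(0)+\|q\|/\sqrt{\mu_0\nu(0)}<0.02.$$

So $\|u^K\|\le2\|r\|<1/8$, and the corrector succeeds.

At the start of each main step, $\bar z$ is within $0.01$ of $z_\sigma(t_j)$ in the logarithmic maximum norm. By Lemma 1, the path has length at most $0.02$ on each cell of the grid. Hence the corrector succeeds at $t_{j+1}$, and the bisection is well defined. Failure at $t_{k+1}$ shows that the length on $[t_j,t_k]$ is at least $0.07$. This bounds the number of main steps, each of which makes $O(\ln N)$ calls.

Let $(x,y)$ solve PVIP$(X_\sigma,F,\bar\varepsilon,\bar\mu)$, and put $s=\tilde g(x)+\bar\varepsilon y$ and $s^*=\tilde g(x^*)+v^*$. The optimality conditions for $v^*$ give

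$$v^*\ge0,\qquad\nabla\tilde g\,v^*=0,\qquad v^{*T}s^*=0.$$

Put $\hat y=y^*+v^*/\bar\varepsilon$. If $\bar\varepsilon=0$, then $v^*=0$ and we put $\hat y=y^*$. In both cases $F(x^*)=\nabla\tilde g\,\hat y$, $\hat y\ge0$ and $\hat y^Ts^*=0$. Therefore

$$\alpha\|x-x^*\|^2\le(y-\hat y)^T\big(s-s^*-\bar\varepsilon(y-\hat y)-\bar\varepsilon y^*\big)\le m\bar\mu+\tfrac14\bar\varepsilon\|y^*\|^2.$$

Lemma 2 gives $\alpha\|x^+-x\|^2\le\|z^+-z_\sigma(T)\|_G^2\le\bar\mu$, and (10) follows. For $\bar\varepsilon=0$ we have $g(x^+)=Mz^++q$, which has sign $\sigma$. □

Since $\ell(\sigma)\le\sqrt m\,T$, the method retains the classical worst-case bound up to logarithms. It remains to bound the average of $\ell(\sigma)$.

## 3. Orthogonality of the solutions to PVIP$(X_\sigma,F,\varepsilon,\mu)$

In this section $t\ne T_1$ is fixed. For $S\subseteq I$, we write $S+j$, $S-j$ and $S\oplus j$ for the result of adding, deleting and toggling $j$. Let $\mathbb R^S$ be the space of vectors supported on $S$. Let $M_S$ be the principal submatrix, with $\det M_\emptyset=1$, and let $N_S$ be $M_S^{-1}$ padded with zeros to order $m$. All principal minors of $M$ are positive.

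For $z=z_\sigma(t)$, define a vector $\psi_\sigma$ indexed by the subsets of $I$:

$$\psi_\sigma(S)=c_\sigma\sqrt{\det M_S}\ \prod_{j\in S}\frac{z_j}{\sqrt\mu},\tag{11}$$

where $c_\sigma>0$ is chosen so that $\|\psi_\sigma\|=1$.

THEOREM 3. *The vectors $\psi_\sigma$, $\sigma\in\{-1,1\}^m$, form an orthonormal basis of $\mathbb R^{2^m}$.*

*Proof.* Let $z,z'$ belong to different patterns $\sigma,\sigma'$, and let $\Delta=\operatorname{diag}(z_jz_j'/\mu)$. Expansion in principal minors gives

$$\psi_\sigma^T\psi_{\sigma'}=c_\sigma c_{\sigma'}\det(\mathrm{Id}+M\Delta).$$

Subtracting the two equations (5) gives $M(z-z')=-\Delta^{-1}(z-z')$. So $\mathrm{Id}+M\Delta$ annihilates the nonzero vector $\Delta^{-1}(z-z')$. □

We next attach two vectors to each edge of the cube of subsets. For $j\notin P$, let $p_{P,j}=e_j-N_PMe_j$. This is the unique vector $p\in e_j+\mathbb R^P$ with $(Mp)_P=0$. It satisfies

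$$\pi_{P,j}:=\|p_{P,j}\|_G^2=(Mp_{P,j})_j=\frac{\det M_{P+j}}{\det M_P},\qquad N_{P+j}e_j=\frac{p_{P,j}}{\pi_{P,j}}.\tag{12}$$

Put $d_{P,j}=d_{P+j,j}=p_{P,j}/\sqrt{\pi_{P,j}}$, and define $d^*_{S,j}$ in the same way from $M^T$. These vectors have $G$-norm one, do not depend on $\sigma$, and satisfy $d_{P,j}^{*T}Md_{P,j}=1$. Define

$$\Lambda(S)=\max_{\|w\|_G\le1}\sum_{j\in I}(w^TGd_{S,j})^2\ \ge1,\qquad\Lambda^*(S)=\max_{|S'\triangle S|\le1}\Lambda(S').$$

LEMMA 3. *Let $i\ne j$ lie outside $P$, and put $\varphi=d_{P,i}^{*T}Md_{P,j}$. Then*

$$d_{P+j,i}^{*T}Md_{P+i,j}=-\varphi,\qquad\|d^*_{P+j,i}-d^*_{P,i}\|_G\le2|\varphi|.$$

*Proof.* Put $\varphi'=d_{P,j}^{*T}Md_{P,i}$, $v=d^*_{P,i}-\varphi d^*_{P,j}$ and $w=d_{P,j}-\varphi d_{P,i}$. The form $v^TM$ vanishes on $\mathbb R^P$ and on $d_{P,j}$, hence on $\mathbb R^{P+j}$. Since $v\in\mathbb R^{P+i+j}$ and $v_i>0$, we get $d^*_{P+j,i}=v/\|v\|_G$. In the same way, $d_{P+i,j}=w/\|w\|_G$.

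As $v-d_{P,i}\in\mathbb R^{P+j}$, we have $\|v\|_G^2=v^TMd_{P,i}=1-\varphi\varphi'$. Likewise $\|w\|_G^2=1-\varphi\varphi'$. Also $v^TMw=-\varphi(1-\varphi\varphi')$, which proves the identity. The inequality holds because $\|v-d^*_{P,i}\|_G=|\varphi|$, and normalizing $v$ at most doubles its distance from a unit vector. □

Let $W=\nu\,\mathrm{Id}$ if $t<T_1$, and $W=-M$ if $t>T_1$. For $i\in I$, define a matrix $B_i$ of order $2^m$ by

$$B_i(S-i,\ S\oplus j)=d_{S,i}^{*T}Wd_{S,j}\qquad(i\in S,\ j\in I),$$

all other entries being zero. It does not depend on $\sigma$.

LEMMA 4. *For all $\sigma$ and $i$, we have $|(\rho_\sigma)_i-\psi_\sigma^TB_i\psi_\sigma|\le1$.*

*Proof.* We omit $\sigma$. Take the logarithmic derivative, with respect to the entries of $M$, of

$$\det(\mathrm{Id}+MD^2/\mu)=\sum_S\det M_S\prod_{j\in S}z_j^2/\mu,$$

keeping $D$ fixed. This gives the averaging formula (compare [18])

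$$(M+\mu D^{-2})^{-1}=\sum_S\psi(S)^2N_S.\tag{13}$$

Let $s=Mz+q=\mu z^{-1}$ and $z^S=-N_Sq$. Since $\mathrm{Id}-N_SM$ vanishes on $\mathbb R^S$,

$$z-z^S=\sum_{j\in S}s_jN_Se_j+\sum_{j\notin S}z_jp_{S,j}.$$

By (11), $\psi(P+j)=\psi(P)z_j\sqrt{\pi_{P,j}/\mu}$. Together with (12), this yields

$$\psi(S)(z-z^S)=\sqrt\mu\sum_{j\in I}\psi(S\oplus j)\,d_{S,j},\tag{14}$$

$$\psi(S)z_i^{-1}e_i^TN_S=\mu^{-1/2}\psi(S-i)\,d_{S,i}^{*T}\qquad(i\in S).\tag{15}$$

For $i\notin S$ we have $e_i^TN_S=0$.

Let $t>T_1$. Then $N_Ss=N_SM(z-z^S)$, so (8) and (13)–(15) give $\rho_i=\psi^TB_i\psi$.

Let $t<T_1$. Writing $z=(z-z^S)+z^S$, we obtain instead

$$\rho_i=\psi^TB_i\psi+\mu^{-1/2}\sum_{S\ni i}\psi(S-i)\psi(S)\,\nu\,d_{S,i}^{*T}z^S.$$

Since $\|z^S\|_G^2=-q^Tz^S$, (6) and (7) give $|\nu d_{S,i}^{*T}z^S|\le\|z^S\|_G\le\|q\|/\sqrt\lambda\le\sqrt\mu$. The last sum is therefore at most $\sqrt\mu$ in absolute value. □

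LEMMA 5. *For every $i$ and $V\subseteq I$, the sum of squares of the entries in row $V$ of $B_i$ is at most $18\gamma^2\Lambda^*(V)$. The same holds for column $V$.*

*Proof.* Row $V$ is zero if $i\in V$. Otherwise its entries are $d_{V+i,i}^{*T}Wd_{V+i,j}$, and by (7) their squares sum to at most $\gamma^2\Lambda(V+i)$.

If $i\notin V$, column $V$ has at most one nonzero entry, of absolute value at most $\gamma$. Let $i\in V$. The entries of the column are

$$\beta_j=d_{V\oplus j,i}^{*T}Wd_{V,j},\qquad j\ne i.$$

Let $\varphi_j$ be the number in Lemma 3 for $P=V\setminus\{i,j\}$. Then

$$\varphi_j=d_{V-i,i}^{*T}Md_{V-i,j}\quad(j\notin V),\qquad\varphi_j=-d_{V,i}^{*T}Md_{V,j}\quad(j\in V).$$

Hence $\sum_j\varphi_j^2\le\gamma^2(\Lambda(V-i)+\Lambda(V))\le2\gamma^2\Lambda^*(V)$.

Suppose $W=-M$. Then $\beta_j=\varphi_j$ for $j\notin V$, by Lemma 3. For $j\in V$ we have $\beta_j=0$, since $(Md_{V,j})_{V-j}=0$.

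Suppose $W=\nu\,\mathrm{Id}$. Then $|u^TWv|\le\|u\|_G\|v\|_G$, so Lemma 3 gives $|\beta_j|\le|d_{V,i}^{*T}Wd_{V,j}|+2|\varphi_j|$. Thus $\sum_j\beta_j^2\le2\Lambda(V)+16\gamma^2\Lambda^*(V)$. □

We shall use the following consequence of Lieb's concavity theorem [19, Lemma 3.4]. For independent bounded random symmetric matrices $Y_j$,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\ln\mathbb E\exp Y_j\Big).\tag{16}$$

THEOREM 4. *If $\sigma$ and $S\subseteq I$ are uniformly distributed, then*

$$\mathbb E\|\rho_\sigma\|_\infty\le1+12\gamma\big(\ln(4m)\ \mathbb E\Lambda^*(S)\big)^{1/2}.$$

*Proof.* Let $\Gamma$ be the diagonal matrix with entries $\Gamma(V)=18\gamma^2\Lambda^*(V)$. Define $C_i$ and $C_i'$ by

$$C_i(U,V)=\frac{B_i(U,V)}{\sqrt{\Gamma(U)}}\ \text{ if }\Gamma(U)\ge\Gamma(V),\qquad C_i'(V,U)=\frac{B_i(U,V)}{\sqrt{\Gamma(V)}}\ \text{ if }\Gamma(U)<\Gamma(V),$$

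the other entries being zero. Then

$$\psi^TB_i\psi=(\Gamma^{1/2}\psi)^T(C_i+C_i')\psi.\tag{17}$$

By Lemma 5, every row and every column of these $2m$ matrices has norm at most one.

Let $C$ be $C_i$ or $C_i'$. Write $C=\sum_jC^{(j)}$, where $C^{(j)}$ contains the entries in the positions $(U,U\oplus i\oplus j)$. Put

$$\Xi_j=\begin{pmatrix}0&C^{(j)}\\C^{(j)T}&0\end{pmatrix}.$$

Each $C^{(j)}$ has at most one nonzero entry in each row and column. Hence $\Xi_j^2$ is diagonal and $\sum_j\Xi_j^2\preceq\mathrm{Id}$.

For $\xi\in\{-1,1\}^m$, let $\Omega$ be the diagonal matrix with entries $\prod_{k\in U}\xi_k$. Then $\sum_j\xi_jC^{(j)}=\xi_i\Omega C\Omega$, which has the same singular values as $C$. Take $\xi$ uniformly at random and apply (16) to $Y_j=\tau\xi_j\Xi_j$, where $\tau>0$. Since $\ln\cosh x\le x^2/2$, we obtain

$$2^{-m}\operatorname{tr}\phi(C^TC)\le\exp(\tau^2/2),\qquad\phi(x):=\cosh(\tau\sqrt x).$$

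The function $\phi$ is convex and increasing on $[0,\infty)$. Therefore $\phi(\|C\psi_\sigma\|^2)\le\psi_\sigma^T\phi(C^TC)\psi_\sigma$, and Theorem 3 gives

$$\mathbb E\,\phi(\|C\psi_\sigma\|^2)\le\exp(\tau^2/2).$$

Summing over the $2m$ matrices and using convexity again, we get

$$\phi\big(\mathbb E\max_C\|C\psi_\sigma\|^2\big)\le2m\exp(\tau^2/2).$$

With $\tau^2=2\ln(4m)$, this gives $\mathbb E\max_C\|C\psi_\sigma\|^2\le2\ln(4m)$. By Theorem 3 once more,

$$\mathbb E\|\Gamma^{1/2}\psi_\sigma\|^2=2^{-m}\operatorname{tr}\Gamma=18\gamma^2\,\mathbb E\Lambda^*(S).$$

The result follows from (17), the Cauchy–Schwarz inequality and Lemma 4. □

## 4. The average complexity of the method

Theorem 4 reduces the problem to a question about random principal submatrices. We first pass to symmetric matrices.

Write a symmetric positive definite matrix $G$ as the Gram matrix of vectors $w_1,\dots,w_m\in\mathbb R^m$. For $j\notin S$, let $w_j^S$ be the component of $w_j$ orthogonal to all $w_l$, $l\in S$. Put $\delta_j(S)=\|w_j^S\|^2$. This number decreases as $S$ grows, and lies between the extreme eigenvalues of $G$. Define

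$$\chi_G(S)=\max_{\|f\|\le1}\sum_{j\notin S}\frac{(f^Tw_j^S)^2}{\delta_j(S)}\le m,\qquad\chi_G^*(S)=\max_{|S'\triangle S|\le1}\chi_G(S').$$

Thus $\chi_G(S)$ is the largest eigenvalue of the Schur complement $G/S$ after scaling to unit diagonal. In the maximum, we may assume that $f$ is orthogonal to all $w_l$, $l\in S$. Then $f^Tw_j^S=f^Tw_j$.

LEMMA 6. *For $G=(M+M^T)/2$ and every $S\subseteq I$,*

$$\Lambda(S)\le\gamma^2\big(\chi_G(S)+\chi_{G^{-1}}(I\setminus S)\big).$$

*Proof.* We bound separately the largest eigenvalues of the Gram matrices, in the $G$-inner product, of $\{d_{S,j}\}_{j\notin S}$ and $\{d_{S,j}\}_{j\in S}$. Their sum is at least $\Lambda(S)$.

Let $v=\sum_{j\notin S}\xi_jp_{S,j}$, and let $v^0$ minimize the $G$-norm on $v+\mathbb R^S$. Then $\|v^0\|_G^2=\xi^T(G/S)\xi$. Since $(Mv)_S=0$,

$$\|v\|_G^2=v^{0T}Mv\le\gamma\|v^0\|_G\|v\|_G.$$

So the Gram matrix of the $p_{S,j}$ lies between $G/S$ and $\gamma^2G/S$. After scaling to unit diagonal, its largest eigenvalue is at most $\gamma^2\chi_G(S)$.

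Now let $\xi\in\mathbb R^S$, $v=N_S\xi$, and let $v^0$ be $G_S^{-1}\xi$ padded with zeros. Then $\|v\|_G^2=v^TGv^0$ and $\|v^0\|_G^2=v^{0T}Mv$. Hence $\gamma^{-1}\|v^0\|_G\le\|v\|_G\le\|v^0\|_G$. So the Gram matrix of the vectors $N_Se_j$, $j\in S$, lies between $\gamma^{-2}G_S^{-1}$ and $G_S^{-1}$. It remains to note that $G_S^{-1}=G^{-1}/(I\setminus S)$. □

Let $S_p$ contain each index independently with probability $p$, and put

$$h(p)=\sum_{j\in I}\mathbb E\ln\delta_j(S_p\setminus\{j\}).$$

The next lemma shows that strong correlations can persist only where $h$ falls quickly.

LEMMA 7. *For every symmetric positive definite $G$ and $0<\eta\le p\le1$,*

$$\mathbb E\chi_G^*(S_p)\le2\big(h(p-\eta)-h(p)\big)+80\ln(4m)/\eta.$$

*Proof.* We use twice the elementary implication

$$0\le x\le1,\quad\zeta\ge0,\quad(1-\zeta)x\le x'\quad\Longrightarrow\quad x\le\zeta+\min\{1,x'\}.\tag{18}$$

*Adding an index.* Let $i\notin S$. Put $f_0=w_i^S/\|w_i^S\|$ and, for $j\notin S+i$,

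$$\zeta_j=1-\frac{\delta_j(S+i)}{\delta_j(S)}=\frac{(f_0^Tw_j^S)^2}{\delta_j(S)}.$$

By (18), the $j$th term in $\chi_G(S+i)$ is at most $\zeta_j+(f^Tw_j^S)^2/\delta_j(S)$. Hence $\chi_G(S+i)\le2\chi_G(S)$. It follows that

$$\chi_G^*(S)\le2\max_{i\in I}\chi_G(S\setminus\{i\}).\tag{19}$$

*Sampling in two rounds.* Let $P=S_{p-\eta}$. Let $Q$ contain each $j\notin P$ independently with probability $p'=\eta/(1-p+\eta)\ge\eta$. Then $S=P\cup Q$ has the law of $S_p$. For $j\notin S$, now put $\zeta_j=1-\delta_j(S)/\delta_j(P)$. Since $1-x\le-\ln x$,

$$\mathbb E\sum_{j\notin S}\zeta_j\le h(p-\eta)-h(p).\tag{20}$$

Fix $P$ and $i$, and put $I_0=I\setminus(P\cup\{i\})$. Let $\|f\|\le1$ with $f^Tw_l=0$ for all $l\in S\setminus\{i\}$. For $j\in I_0\setminus S$ we have $\delta_j(S\setminus\{i\})\ge(1-\zeta_j)\delta_j(P)$. So (18) gives

$$\chi_G(S\setminus\{i\})\le1+\sum_{j\notin S}\zeta_j+\max_f\sum_{j\in I_0}\min\{1,x_j(f)^2\},\qquad x_j(f):=\frac{f^Tw_j}{\sqrt{\delta_j(P)}}.\tag{21}$$

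Here $x_j(f)=0$ for $j\in Q\cap I_0$.

*The last term of* (21). Let $k=\lceil6\ln(4m)/\eta\rceil$. We show that this term is at most $5k$, except with probability $(m+2)\exp(-\eta k/2)$ over $Q$. We may assume $|I_0|>k$.

The spans of $\{w_l\}_{l\in P}$ and $\{w_l\}_{l\in P\setminus\{i\}}$ differ by at most one dimension. Hence

$$x_j(f)=f^Tu_j+\tau\beta_j,\qquad u_j=w_j^P/\sqrt{\delta_j(P)},$$

where the numbers $\beta_j$ depend only on $P$ and $i$, and $\tau$ depends on $f$ but not on $j$. If $i\notin P$, all $\beta_j$ are zero.

Let $I_1\subset I_0$ consist of $k$ indices with the largest $|\beta_j|$, and put $\beta_*=\min_{j\in I_1}|\beta_j|$. Except with probability $\exp(-\eta k)$, the set $Q$ meets $I_1$. In that case $|\tau|\beta_*\le1$ for every admissible $f$.

For $j\in I_0\setminus I_1$, with the convention $0/0=0$, put

$$v_j=(u_j,\ \beta_j/\beta_*)/\sqrt2,\qquad\tilde f=(f,\ \tau\beta_*)/\sqrt2.$$

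These vectors lie in the unit ball of $\mathbb R^{m+1}$, and $x_j(f)=2\tilde f^Tv_j$.

Let $Y_j=(p'/2-\mathbf 1_{j\in Q})v_jv_j^T$. Since $1-\exp(-x)\ge x/2$ on $[0,1]$, we have $\ln\mathbb E\exp Y_j\preceq0$. By (16) and Markov's inequality, the largest eigenvalue of $\sum_jY_j$ is at most $p'k/2$, except with probability $(m+1)\exp(-\eta k/2)$. On this event, since $\tilde f^Tv_j=0$ for $j\in Q$, every admissible $f$ satisfies

$$\sum_{j\in I_0\setminus I_1}x_j(f)^2=\frac8{p'}\,\tilde f^T\Big(\sum_jY_j\Big)\tilde f\le4k.$$

The indices in $I_1$ contribute at most $k$, which proves the claim.

The union over $i$ of the exceptional events has probability at most $m(m+2)/(4m)^3\le1/m$. Since $\chi_G\le m$, (20) and (21) give

$$\mathbb E\max_i\chi_G(S\setminus\{i\})\le h(p-\eta)-h(p)+5k+2.$$

Now apply (19). □

We consider two models. In both, the data $H,c,A,b$ are fixed.

**Model I.** The pattern $\sigma$ is uniformly distributed.

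**Model II.** An integer $k$ is drawn uniformly from $\{0,\dots,m\}$, and a set $J$ of $k$ constraints is drawn uniformly. Only these constraints are retained, with uniformly distributed signs.

In Model II the method uses the parameters $m,\lambda,\kappa,\mu_0$ of the full system. The results of Sections 2 and 3 remain valid, because $M$ and $q$ are replaced by a principal submatrix and a subvector. For $J=\emptyset$ no continuation is needed, and we put $\ell=0$.

THEOREM 5. *Let $\theta=3/8$ in Model I and $\theta=1/4$ in Model II. Then*

$$\mathbb E\,\ell=O\big(\gamma^2m^\theta(\ln\kappa)^{1/4}\ln(4m)\,T\big).$$

*Proof.* Fix $t\ne T_1$. By (7), both $G$ and $G^{-1}$ have condition number at most $\kappa$. For either matrix, $\ln\delta_j$ therefore ranges over an interval of length at most $\ln\kappa$.

*Model I.* The relative entropy of $S_{1/2-\eta}$ with respect to $S_{1/2}$ is at most $4m\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta\sqrt{2m}$. Hence

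$$h(\tfrac12-\eta)-h(\tfrac12)\le\sqrt2\,\eta\,m^{3/2}\ln\kappa.$$

Apply Lemma 7 with $\eta=\frac12m^{-3/4}(\ln\kappa)^{-1/2}$ to $G$ and to $G^{-1}$. Lemma 6 then gives

$$\mathbb E\Lambda^*(S_{1/2})=O\big(\gamma^2m^{3/4}(\ln\kappa)^{1/2}\ln(4m)\big).$$

Insert this in Theorem 4 and integrate over $t$.

*Model II.* The set $J$ has the law of $S_{2p}$ with $p$ uniform on $[0,\frac12]$. Given $p$, a uniform subset of $J$ has the law of $S_p$. The edge vectors of the reduced problem are among those of the full problem, so its function $\Lambda^*$ is no larger. By Theorem 4 and Jensen's inequality,

$$\mathbb E\|\rho\|_\infty\le1+12\gamma\Big(2\ln(4m)\int_0^1\mathbb E\Lambda^*(S_p)\,dp\Big)^{1/2}.$$

For either $G$ or $G^{-1}$,

$$\int_\eta^1\big(h(p-\eta)-h(p)\big)\,dp=\int_0^\eta h-\int_{1-\eta}^1h\le\eta m\ln\kappa.$$

Use Lemma 7 for $p\ge\eta$ and the bound $\chi^*\le m$ for $p<\eta$, with $\eta=(m\ln\kappa)^{-1/2}$. Since $I\setminus S_p$ has the law of $S_{1-p}$, Lemma 6 gives

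$$\int_0^1\mathbb E\Lambda^*(S_p)\,dp=O\big(\gamma^2(m\ln\kappa)^{1/2}\ln(4m)\big).$$

Integration over $t$ completes the proof. □

Theorems 2 and 5 together give the main result.

THEOREM 6. *Let $F$ be affine and strongly monotone with asymmetry at most $\gamma$. Let the $m$ constraints be affine, suppose* (6) *holds, and put $T=\ln(10^4m\kappa\mu_0/\bar\mu)$. Then the method always returns a point satisfying* (10). *The expected number of Newton systems it solves is*

$$O\big(\gamma^2\,m^{3/8}(\ln\kappa)^{1/4}\,T\,\ln^2(4m)\ln(mT)\big)\quad\text{in Model I},$$

$$O\big(\gamma^2\,m^{1/4}(\ln\kappa)^{1/4}\,T\,\ln^2(4m)\ln(mT)\big)\quad\text{in Model II}.$$

## 5. Examples

EXAMPLE 1 (quadratic and linear programs). If $H$ is symmetric, then $\gamma=1$. This covers projection onto a polyhedron and all strictly convex quadratic programs with inequality constraints. It also covers $F(x)=c+\alpha x$. For small $\alpha$, this choice yields the least-norm solution of the linear program $\min\{c^Tx\mid x\in X_\sigma\}$ whenever that program is solvable [22]. The bounds depend on $\alpha$ and $\bar\varepsilon$ only through logarithms.

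If the $a_i$ are linearly independent, every $X_\sigma$ is nonempty. If they are in general position and $m\le2n$, at least half of the $X_\sigma$ are nonempty [23]. In that case, conditioning on feasibility at most doubles the bound in Model I.

EXAMPLE 2 (sampled constraints). Let the pairs $(a_i,b_i)$ be independent samples from any bounded distribution that is invariant under $(a,b)\mapsto(-a,-b)$. Suppose that $\gamma=O(1)$. Suppose also that $1/\alpha$, $\|c\|$, $1/\bar\varepsilon$, $1/\bar\mu$ and the radius of the support are polynomially bounded in $m$. Then (6) holds with nonrandom constants for which $T=O(\ln(4m))$.

Let $C_k$ be the expected number of Newton systems for the first $k$ constraints. Conditioning on the sample up to signs and order, we obtain from Theorem 6

$$C_m=\widetilde O(m^{3/8}),\qquad\frac1{m+1}\sum_{k=0}^mC_k=\widetilde O(m^{1/4}).$$

No density, moment or general position condition is involved beyond boundedness.

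EXAMPLE 3 (the role of asymmetry). We show that $\gamma$ cannot be removed from Theorem 5 in Model II. The example combines Murty's triangular matrix [24] with staggered transitions, in the spirit of [25].

Let $l\ge1$, $k=256l^3$, $m=k+2l$, $\delta=1/(8k)$ and $\vartheta=1/\sqrt{2l}$. Define $M$ by

$$(Mz)_j=(1+\delta)z_j+2\sum_{i<j}z_i\quad(j\le k),\qquad(Mz)_j=z_j+\vartheta\sum_{i\le k}z_i\quad(j>k).$$

Let $q_j=0$ for $j\le k$, and let the remaining $q_j$ be the numbers $\pm\exp(i/l)$, $i=1,\dots,l$. Take $A=\mathrm{Id}$, $H=M^{-1}$, $c=0$, $b=q$, $\bar\varepsilon=0$ and $\bar\mu=1/m$. One has $z^TMz\ge\delta\|z\|^2$, so (6) holds with $T=O(\ln m)$.

Suppose that $J$ contains at least a quarter of each of the three groups $q_j=0$, $q_j>0$ and $q_j<0$. In Model II this event has probability bounded below by a positive constant. For $t>T_1$, the partial sums $w_j$ of the retained $z_j$, $j\le k$, satisfy

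$$w_j^2-w_{j-1}^2+\delta z_j^2=\mu.$$

Hence $w_j^2\le k\mu$ and $\delta z_j^2\le\mu/2$. By homogeneity, the last partial sum equals $\beta\sqrt\mu$, where $\beta$ does not depend on $\mu$ and $k/8\le\beta^2\le k$. Thus $4l\le|\vartheta\beta|\le12l$.

For $j>k$, equation (5) gives

$$\ln|z_j|=\ln\sqrt\mu-\sigma_j\operatorname{arsinh}(\phi_j/2),\qquad\phi_j=\vartheta\beta+q_j/\sqrt\mu.$$

If $q_j\beta<0$, then $\phi_j$ crosses $[-1,1]$ while $\ln\sqrt\mu$ runs through an interval of length at most $2/(3l)$. These intervals are translates of one another by multiples of $1/l$, so they are disjoint. They all correspond to values $\mu\in[1/m,1]$. On each of them, $\ln|z_j|$ changes by more than $1/4$. Therefore $\ell\ge l/16$ for every choice of signs, and $\mathbb E\,\ell=\Omega(m^{1/3})$.

We do not know whether the exponents $3/8$ and $1/4$ are best possible for bounded $\gamma$.

## References

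1. Jian, J. (1999) A combined feasible-infeasible point continuation method for strongly monotone variational inequality problems, *Journal of Global Optimization* 15: 197–211.
2. Chen, B. and Harker, P.T. (1995) A continuation method for monotone variational inequalities, *Mathematical Programming* 69: 237–253.
3. Kanzow, C. and Jiang, H. (1998) A continuation method for (strongly) monotone variational inequalities, *Mathematical Programming* 81: 103–125.
4. Kojima, M., Mizuno, S. and Yoshise, A. (1989) A polynomial-time algorithm for a class of linear complementarity problems, *Mathematical Programming* 44: 1–26.
5. Ma, H., Végh, L.A. and Vladu, A. (2026) Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
6. Dai, Y.-H., Diao, R., Liu, X.-W. and Zhang, R.-J. (2026) Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.
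7. Lee, Y.T. and Sidford, A. (2013) Path finding I: Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1312.6677.
8. Vladu, A. (2025) Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, *Proceedings of the 57th ACM Symposium on Theory of Computing*.
9. Adler, I., Karp, R.M. and Shamir, R. (1987) A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps, *Journal of Complexity* 3: 372–387.
10. Adler, I. and Megiddo, N. (1985) A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *Journal of the ACM* 32: 871–895.
11. Todd, M.J. (1986) Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Mathematical Programming* 35: 173–192.
12. Dedieu, J.-P., Malajovich, G. and Shub, M. (2005) On the curvature of the central path of linear programming theory, *Foundations of Computational Mathematics* 5: 145–171.
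13. Anstreicher, K.M., Ji, J., Potra, F.A. and Ye, Y. (1999) Probabilistic analysis of an infeasible-interior-point algorithm for linear programming, *Mathematics of Operations Research* 24: 176–192.
14. Dunagan, J., Spielman, D.A. and Teng, S.-H. (2011) Smoothed analysis of condition numbers and complexity implications for linear programming, *Mathematical Programming* 126: 315–350.
15. Mizuno, S., Todd, M.J. and Ye, Y. (1993) On adaptive-step primal-dual interior-point algorithms for linear programming, *Mathematics of Operations Research* 18: 964–981.
16. Varchenko, A. (2011) Quantum integrable model of an arrangement of hyperplanes, *SIGMA* 7: 032.
17. Martínez, Á.D. and Ortega-Moreno, O. (2026) A solution to the polarization problem, preprint.
18. Ben-Tal, A. and Teboulle, M. (1990) A geometric property of the least squares solution of linear equations, *Linear Algebra and its Applications* 139: 165–170.
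19. Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* 12: 389–434.
20. Raghavendra, P. and Tan, N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*: 373–387.
21. Gittens, A. (2011) The spectral norm error of the naive Nyström extension, arXiv:1110.5305.
22. Mangasarian, O.L. and Meyer, R.R. (1979) Nonlinear perturbation of linear programs, *SIAM Journal on Control and Optimization* 17: 745–752.
23. Cover, T.M. (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Transactions on Electronic Computers* 14: 326–334.
24. Murty, K.G. (1978) Computational complexity of complementary pivot methods, *Mathematical Programming Study* 7: 61–73.
25. Todd, M.J. and Ye, Y. (1996) A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research* 62: 233–252.
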